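# The critical moment exponent for fixed relative precision estimation of the growth rate of Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth rate $\mu=\mathbb EX(1)$ of a Lévy process is to be estimated sequentially, with relative precision $\varepsilon$ and confidence $1-\alpha$. Niemiro (2019) showed that the Poisson process is asymptotically the worst case among pure jump processes with jumps in $(0,1]$. We find how far the bound on jumps can be relaxed. Keep the jumps positive and assume only that the Lévy measure satisfies $\int x^p\nu(dx)\le\mu$. For fixed $\varepsilon$ and $\alpha\to0$, the minimax observation time is equivalent to the Poisson one if $p>p_c(\varepsilon)$, and is not if $p<p_c(\varepsilon)$. Here $1<p_c(\varepsilon)<2$ and $p_c(\varepsilon)=2-\varepsilon+O(\varepsilon^2)$. Let $p=2-\kappa\varepsilon$. If $\kappa>1$, then as $\alpha\to0$ the time is longer by the factor $1+(\kappa\log\kappa-\kappa+1)\varepsilon+O(\varepsilon^2)$. If $0\le\kappa<1$, a randomized estimator exceeds the Poisson minimax time by at most $K(\kappa)/\mu$, uniformly in all sufficiently small $\varepsilon$ and $\alpha$. The equivalence as $\alpha\to0$ also holds for arbitrary Lévy processes with $\mu>0$ and $\operatorname{Var}X(1)\le\mu$.

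*Keywords:* Lévy processes; Relative error; Sequential estimation; Heavy tails; Least favourable process

## 1. Introduction

Consider the compound Poisson process
$$X(t)=\sum_{i=1}^{N(t)}Y_i,$$
the usual model for the total of insurance claims up to time $t$. We wish to estimate its growth rate $\mu=\mathbb EX(1)$. An *$\varepsilon$-$\alpha$-approximation* observes the path up to a stopping time $T$ and returns $\hat\mu$ with $\mathbb P(|\hat\mu-\mu|<\mu\varepsilon)\ge1-\alpha$. Its cost is $\mu\mathbb ET$.

Niemiro (2019) treated claims $0<Y_i\le1$, and pure jump Lévy processes with such jumps. His estimator is $r/T_r$, where $T_r$ is the passage time of level $r$. Its cost is asymptotic to $2\varepsilon^{-2}\log\alpha^{-1}$ as $\varepsilon,\alpha\to0$, and he proved that the Poisson process alone forces this cost. He also observed that the problem has no solution if the jumps are unrestricted.

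Between these extremes lie the conditions $\mathbb EY^p\le\mathbb EY$, $p>1$. They weaken as $p$ decreases, and they allow heavy tails. We ask how small $p$ can be before the Poisson process ceases to be the worst case. One might expect the answer to be $p=2$. In fact the threshold is always below 2, and it depends on the required precision.

- In Section 3 we construct explicit estimators which, for fixed $\varepsilon$ and $\alpha\to0$, attain the optimal Poisson cost whenever $p\ge p_+(\varepsilon)$, where $p_+(\varepsilon)<2$. Under the variance condition $\operatorname{Var}X(1)\le\mu$ we can also allow negative jumps, a drift and a Brownian part.
- In Section 4 we take $p=2-\kappa\varepsilon$ with $0\le\kappa<1$. For small $\varepsilon$ and $\alpha$, the minimax cost of randomized procedures then exceeds the Poisson one by at most a constant depending only on $\kappa$.
- In Section 5 we show that for $p<p_-(\varepsilon)$ some processes with two jump sizes are harder than the Poisson process by a constant factor, as $\alpha\to0$. For $p=2-\kappa\varepsilon$ with $\kappa>1$ we determine the factor up to $O(\varepsilon^2)$.

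Both $p_-(\varepsilon)$ and $p_+(\varepsilon)$ are explicit and equal $2-\varepsilon+O(\varepsilon^2)$. For $\varepsilon=0.1$ they are approximately $1.901$ and $1.910$.

For bounded i.i.d. summands the problem was studied by Dagum et al. (2000) and Gajek et al. (2013). Huber (2017a) obtained an exact gamma law for the error by reducing bounded data to a Poisson process, and Feng et al. (2018) balanced its two tails. That reduction needs the bound on the data. For unbounded variables, Catoni (2012) introduced logarithmic damping of large values. Huber (2017b) turned it into an $\varepsilon$-$\alpha$-approximation with the optimal leading constant, given a bound on the relative variance. Recent work on sharp constants under moment conditions includes van Parys and Zwart (2026) and Ramdas and Martinez-Taboada (2026). We use Catoni's idea too. However, the transition studied here changes the cost by a relative amount of order $\varepsilon$, so it cannot be seen in the leading constant as $\varepsilon\to0$. We know of no earlier result that locates it, or that gives a bounded excess over the Poisson cost for unbounded jumps.

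## 2. Statement of the problem

For $p>1$, let $\mathcal C_p$ be the class of pure jump Lévy processes whose Lévy measure $\nu$ is concentrated on $(0,\infty)$ and satisfies
$$0<\mu=\int x\,\nu(dx)<\infty,\qquad \int x^p\,\nu(dx)\le\mu .$$
The condition $\int x^p\,d\nu\le h^{p-1}\mu$ with known $h$ reduces to this one by a change of unit. Jensen's inequality for the probability measure $x\nu(dx)/\mu$ shows that $\mathcal C_p$ grows as $p$ decreases. Every $\mathcal C_p$ contains Niemiro's class, and hence the class $\mathcal P$ of Poisson processes. Let $\mathcal V$ be the class of all real Lévy processes with $\mu>0$ and $\operatorname{Var}X(1)\le\mu$.

For a class $\mathcal C$, define the minimax cost
$$W(\mathcal C)=\inf\,\sup_{X\in\mathcal C}\mu\mathbb ET .$$
The infimum is over procedures $(T,\hat\mu)$, possibly randomized, which stop almost surely and are $\varepsilon$-$\alpha$-approximations for every $X\in\mathcal C$. Throughout, $0<\varepsilon,\alpha<1$. The *critical exponent* is
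$$p_c(\varepsilon)=\inf\Big\{p>1:\ \lim_{\alpha\to0}W(\mathcal C_p)/W(\mathcal P)=1\Big\}.$$

Put $\phi(x)=x-1-\log x$ and
$$\rho=\frac{1+\varepsilon}{1-\varepsilon},\qquad a=\frac{\log\rho}{\rho-1},\qquad b=\rho a,\qquad I=\phi(a)=\phi(b).$$
The logarithmic mean of $a$ and $b$ is 1, so $a<1<b$ and $ab<1$. The index $j$ always ranges over $\{a,b\}$. Let
$$s_j=\log\frac1j,\qquad u=\frac1a-1,\qquad v=1-\frac1b,\qquad w_a=\frac{b-1}{b-a},\qquad w_b=\frac{1-a}{b-a}.$$
Then $w_a+w_b=w_aa+w_bb=1$, and
$$w_as_a+w_bs_b=I,\qquad w_au=\rho w_bv,\qquad w_au-w_bv=uv>I. \tag{2.1}$$
The last inequality follows from $s_j<1/j-1$. Changing the sign of $\varepsilon$ interchanges $a$ and $b$, so $I$ and $uv$ are even functions of $\varepsilon$. As $\varepsilon\to0$,
$$\frac a{1-\varepsilon}=\frac b{1+\varepsilon}=1+O(\varepsilon^2),\qquad I=\frac{\varepsilon^2}2+O(\varepsilon^4),\qquad uv=\varepsilon^2+O(\varepsilon^4). \tag{2.2}$$

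We need the Poisson benchmark to within a constant. It follows from a Bayes argument of the kind used by Dvoretzky et al. (1953). Let $\Gamma_r$ have the gamma distribution with shape $r$ and rate 1, and put $R(r)=\mathbb P(\Gamma_r\notin(ar,br))$.

**Proposition 2.1.** *The function $R$ is convex, decreases strictly from 1 to 0, and satisfies $(\log R)'(r)\le1/r-I$. If $R(r^*)=\alpha$, then*
$$r^*\le W(\mathcal P)\le\lceil r^*\rceil .$$
*In particular, $W(\mathcal P)\sim I^{-1}\log\alpha^{-1}$ for fixed $\varepsilon$ and $\alpha\to0$.*

**Proof.** The density of $\Gamma_r/r$ is $c_re^{-r\phi(x)}/x$, where $c_r=r^re^{-r}/\Gamma(r)$. With $Y=\phi(\Gamma_r/r)$ we have $R(r)=\mathbb P(Y\ge I)$. Hence $R(0+)=1$ and $\log R(r)\sim-rI$ as $r\to\infty$. By the integral formula for the digamma function,
$$m:=\mathbb EY=(\log c_r)'=\int_0^\infty e^{-rt}\omega(t)\,dt,\qquad \operatorname{Var}Y=\int_0^\infty e^{-rt}t\,\omega(t)\,dt,$$
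where $\omega(t)=(1-e^{-t})^{-1}-t^{-1}$ increases from $1/2$ to 1. Thus $m\le1/r$. Since $(\omega*\omega)(t)\le t\omega(t)$, also $m^2\le\operatorname{Var}Y$. Differentiation gives
$$R'=\mathbb E[m-Y;\,Y\ge I],\qquad R''=\mathbb E[(Y-m)^2-\operatorname{Var}Y;\,Y\ge I].$$
The first formula yields $R'<0$ and $R'\le(1/r-I)R$. The quadratic in the second has mean zero and changes sign once on $(0,\infty)$, from negative to positive. Hence $R''\ge0$.

The probability $\mathbb P(z<\Gamma_r<\rho z)$ is largest at $z=ar$. Give $\mu$ a gamma prior with shape $\delta$. The posterior at time $T$ is gamma with shape $\delta+X(T)$, so the posterior probability of error is at least $R(\delta+X(T))$. By Jensen's inequality and Wald's identity,
$$\alpha\ge R\big(\delta+\sup_\mu\mu\mathbb E_\mu T\big).$$
Letting $\delta\to0$ gives the lower bound. For the upper bound, stop at jump number $n=\lceil r^*\rceil$ and return $(1+\varepsilon)an/T$. ∎

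## 3. Construction of $\varepsilon$-$\alpha$-approximations for unbounded jumps

The estimator $r/T_r$ is unsuitable even for $\mathcal C_2$. Take $r\ge1$ and $\nu=2\delta_{1/2}+(2r^2)^{-1}\delta_r$. With probability $1-e^{-1/(6r)}$ a jump of size $r$ occurs before time $r/3$, and then $r/T_r\ge2\mu$. So $r$ would have to be at least of order $1/\alpha$.

### 3.1. Auxiliary results

**Lemma 3.1.** *Let $C$ be a Lévy process with $m=\mathbb EC(1)\in(0,\infty)$, and let $T=\inf\{t:C(t)\ge r\}$, $r>0$. Then*
$$\mathbb ET\le\frac rm+\frac1{m^2}\liminf_{\delta\to0}\frac{\mathbb E[(C(\delta)^+)^2]}\delta .$$
*If $C$ is increasing, the lower limit equals $\operatorname{Var}C(1)$.*

**Proof.** By Lorden (1970, Th. 1), a random walk with steps $\xi$ of positive mean has expected overshoot at most $\mathbb E[(\xi^+)^2]/\mathbb E\xi$ over any nonnegative level. Apply this and Wald's identity to the walk $C(\delta),C(2\delta),\dots$, which passes $r$ no earlier than time $T$. ∎

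The next lemma stops when two time-uniform confidence bounds have ratio at most $\rho$, as in Mnih et al. (2008).

**Lemma 3.2.** *Let $(L_a,L_b)$ be a Lévy process computed from the observed path, such that*
$$\log\mathbb Ee^{L_j(1)}\le(1/j-1)\mu,\qquad j\in\{a,b\}. \tag{3.1}$$
*Suppose that $C=(w_aL_a+w_bL_b)/I$ has positive mean. Put $l=\log(2/\alpha)$ and*
$$T=\inf\{t:C(t)\ge l/I\},\qquad \hat\mu=(1+\varepsilon)\frac{L_a(T)-l}{uT}.$$
*Then $\mathbb P(|\hat\mu-\mu|<\mu\varepsilon)\ge1-\alpha$.*

**Proof.** The processes $\exp\{L_j(t)-(1/j-1)\mu t\}$ are positive supermartingales. By the maximal inequality, with probability at least $1-\alpha$ both $L_a(T)-l<u\mu T$ and $v\mu T<l-L_b(T)$. The definition of $T$ gives $w_b(l-L_b(T))\le w_a(L_a(T)-l)$. By (2.1),
$$L_a(T)-l<u\mu T<\rho\,(L_a(T)-l),$$
which is the required event. ∎

Call a positive function $f$ on $(0,\infty)$ *geometrically concave* if $t\mapsto\log f(e^t)$ is concave. If $f$ is also differentiable, the tangent at $t=0$ gives
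$$f(x)\le f(1)\,x^{f'(1)/f(1)}. \tag{3.2}$$
The property passes from $f$ to $\int_0^xf$, because the integral over $(-\infty,t]$ of a log-concave function is log-concave in $t$.

Let $\lambda=w_a/w_b$, define $\gamma>0$ by $(1+\gamma)^\lambda=b$, and put
$$\chi(x)=\frac{w_a}I\log\frac{1+ux}{1+\gamma x},\qquad f_1(x)=(1+\gamma x)^{-\lambda}-1+\lambda\gamma x,\qquad f_2(x)=\chi'(0)x-\chi(x).$$
By (2.1), $\chi(1)=1$, so $\gamma<u$. Define
$$p_i=\frac{f_i'(1)}{f_i(1)},\qquad p_+(\varepsilon)=\max(p_1,p_2).$$

**Lemma 3.3.** *The functions $f_1,f_2$ are geometrically concave, $1<p_i<2$, and $\chi(x)^2\le\chi(x)+x^{p_2}$ for $x>0$. As $\varepsilon\to0$, we have $p_i=2-\varepsilon+O(\varepsilon^2)$ and, uniformly on bounded intervals,*
$$f_i(x)/f_i(1)=x^2\big(1-\varepsilon(x-1)+O(\varepsilon^2)\big). \tag{3.3}$$

**Proof.** We have $f_i(0)=f_i'(0)=0$. Up to positive constant factors, $f_1''$, $\chi'$ and $f_2''$ equal, respectively,
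$$(1+\gamma x)^{-\lambda-2},\qquad \frac1{(1+ux)(1+\gamma x)},\qquad \frac{1+\bar\gamma x}{(1+ux)^2(1+\gamma x)^2},$$
where $\bar\gamma=2u\gamma/(u+\gamma)\in[\gamma,2\gamma]$. All three are strictly decreasing and geometrically concave. For the third, use $\bar\gamma x/(1+\bar\gamma x)^2\le2\gamma x/(1+\gamma x)^2$. Hence $f_1$, $f_2$ and $\chi$ are geometrically concave. Since $f_i'$ is strictly increasing and strictly concave, $f_i'(1)/2<f_i(1)<f_i'(1)$, that is, $1<p_i<2$.

Write $d_0=\chi'(0)$ and $d_1=\chi'(1)$. The function $1/\chi'$ is convex, so
$$1=\int_0^1\chi'\ge\Big(\int_0^1\frac1{\chi'}\Big)^{-1}\ge\frac{2d_0d_1}{d_0+d_1}.$$
This is equivalent to $2d_1\le(d_0-d_1)/(d_0-1)=p_2$. By (3.2), $\chi^2\le x^{p_2}$ for $x\ge1$. For $x\le1$ we have $\chi^2\le\chi$.

Finally, $\lambda=1+O(\varepsilon)$, and $u,\gamma,\bar\gamma$ all equal $\varepsilon+O(\varepsilon^2)$. Thus $f_i''(x)/f_i''(0)=1-3\varepsilon x+O(\varepsilon^2)$ on bounded intervals. Integration gives both expansions. ∎

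The last lemma is a Poisson counterpart of the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009). It is tight at both $x=0$ and $x=1$.

**Lemma 3.4.** *Let $A_j=2I/(1-j)$, $B_j=1/j-1-A_j$ and $\beta_j=A_j-s_j$. Then $B_j,\beta_j>0$ and*
$$\exp(A_jx-\beta_jx^2)\le1+A_jx+B_jx^2\qquad\text{for all real }x .$$

**Proof.** Drop the index and put $y=1/j$. Then $A=2(y\log y-y+1)/(y-1)$ and
$$\beta=\frac{(y+1)\log y}{y-1}-2,\qquad B=y+1-\frac{2y\log y}{y-1}.$$
Both are positive, because the logarithmic mean of 1 and $y$ lies strictly between their harmonic and arithmetic means.

Let $f(x)=(1+Ax+Bx^2)e^{-Ax+\beta x^2}$. Substitution gives $f(0)=f(1)=1$ and $f'(0)=f'(1)=0$. The derivative $f'$ is a positive function times a cubic with leading coefficient $2B\beta>0$. By Rolle's theorem the third root of this cubic lies in $(0,1)$. So 0 and 1 are the global minima of $f$. ∎

### 3.2. The sequential estimators

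For positive jumps we use Lemma 3.2 with
$$L_a(t)=\sum_{\tau\le t}\log(1+u\,\Delta X(\tau)),\qquad L_b(t)=-\lambda\sum_{\tau\le t}\log(1+\gamma\,\Delta X(\tau)). \tag{3.4}$$

**Theorem 3.1.** *For all $\varepsilon,\alpha\in(0,1)$ and $p\ge p_+(\varepsilon)$, this procedure is an $\varepsilon$-$\alpha$-approximation on $\mathcal C_p$, and*
$$\mu\mathbb ET\le\frac{\log(2/\alpha)}I+2 .$$

**Proof.** By (3.2) and $\mathcal C_p\subset\mathcal C_{p_i}$,
$$\int f_i\,d\nu\le f_i(1)\mu,\qquad i=1,2. \tag{3.5}$$
Condition (3.1) holds with equality for $j=a$. For $j=b$ it is (3.5) with $i=1$. The process $C$ has jumps $\chi(\Delta X)$, and (3.5) with $i=2$ says that $m=\int\chi\,d\nu\ge\mu$. By Lemma 3.3, $\operatorname{Var}C(1)\le m+\mu$. Now apply Lemmas 3.1 and 3.2. ∎

For the class $\mathcal V$ we use $L_j=A_jX-\beta_j[X]$, where $[X]$ is the quadratic variation.

**Theorem 3.2.** *For all $\varepsilon,\alpha\in(0,1)$, this procedure is an $\varepsilon$-$\alpha$-approximation on $\mathcal V$, and*
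$$\mu\mathbb ET\le\frac{\log(2/\alpha)}I+4 .$$

**Proof.** Let $\sigma^2$ be the Brownian variance, so that $\mathbb E[X](1)=\sigma^2+\int x^2d\nu=\operatorname{Var}X(1)$. Letting $x\to0$ in Lemma 3.4 gives $A_j^2/2-\beta_j\le B_j$. By the Lévy–Khintchine formula,
$$\log\mathbb Ee^{L_j(1)}=A_j\mu+\Big(\frac{A_j^2}2-\beta_j\Big)\sigma^2+\int\big(e^{A_jx-\beta_jx^2}-1-A_jx\big)\nu(dx)\le(A_j+B_j)\mu .$$
This is (3.1). By (2.1), $C=(1+\beta)X-\beta[X]$ with $\beta>0$ and
$$1+\beta=\frac{w_aA_a+w_bA_b}I=\frac{2(a+b-2)}{a+b-1-ab}<2 .$$
Hence $\mathbb EC(1)\ge\mu$ and $C^+\le2|X|$. The lower limit in Lemma 3.1 is at most $4\mu$, and Lemmas 3.1 and 3.2 finish the proof. ∎

By Proposition 2.1, the coefficient $1/I$ in these theorems is optimal for every $\varepsilon$, even for Poisson processes. The bound of Niemiro (2019, Th. 3.2) has the coefficient $1/\phi(1/(1+\varepsilon))$. This is larger, because $(1+\varepsilon)^2a^2=(1-\varepsilon^2)ab<1$. Theorem 3.2 agrees with a result of Nishiyama and Sason (2020, Th. 2): two-point laws minimize relative entropy when the means and variances are given.

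## 4. An $\varepsilon$-$\alpha$-approximation with bounded excess time

The bound of Theorem 3.1 is optimal only to first order. We now come within a constant of $r^*$.

In this section $\kappa\in[0,1)$ is fixed and $p=2-\kappa\varepsilon$. Positive constants $c,K$, and those implicit in $O(\cdot)$, depend only on $\kappa$ and may change from line to line. We assume that $\varepsilon$ is smaller than a constant depending only on $\kappa$; in particular $\varepsilon\le1/6$ and $p\ge3/2$. Our procedure will commute with changes of the time unit, so we take $\mu=1$. We write $N$ for a Poisson process of rate 1.

### 4.1. Auxiliary results

Let $G(x)=(x^p-x)/(p-1)$ and $\psi_0(x)=\log(1+ux)/s_a$. For a constant $\eta\in(0,1/2)$, define three functions.

| | $x\le1/\varepsilon$ | $x>1/\varepsilon$ |
|---|---|---|
| $g(x)$ | $\varepsilon x(x-1)^2$ | $x^p$ |
| $\psi(x)$ | $\psi_0(x)+\eta^2\varepsilon x(x-1)$ | $\psi_0(x)$ |
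| $\pi(x)$ | $\eta\varepsilon^2(x-1)^2$ | $\eta$ |

A jump $x$ will be replaced by $\psi(x)$ and marked with probability $\pi(x)$. For $X\in\mathcal C_p$ we measure the distance from the Poisson case by
$$D=\int g\,d\nu+\Big(-\int G\,d\nu\Big).$$
Both terms are nonnegative. Since $x^2\le2x^p$ for $x\le1/\varepsilon$, we have $D\le K$. Let $q_j$ be the image under $\psi$ of the measure $(1-\pi)e^{s_j(\psi-1)}\psi\,d\nu$.

**Lemma 4.1.** *There are $\eta$ and $M>1$, depending only on $\kappa$, such that for all $X\in\mathcal C_p$ with $\mu=1$,*
$$\int(1-\pi)(e^{s_j\psi}-1)\,d\nu\le1/j-1-c\varepsilon^2D, \tag{4.1}$$
$$\int(1-\pi+M\pi)\psi\,d\nu\ge1,\qquad\int\psi^2d\nu\le K, \tag{4.2}$$
*and, with $\Delta=KD$, each $q=q_j$ satisfies*
$$\Big|\int dq-1\Big|\le\varepsilon\Delta,\qquad\Big|\int(z-1)\,q(dz)\Big|\le\Delta,\qquad\int(z-1)^2q(dz)\le\frac\Delta\varepsilon. \tag{4.3}$$

**Proof.** Until $\eta$ is chosen, the constants do not depend on it. Write $y=\varepsilon x$.

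*Step 1: elementary estimates.* Taylor's formula for $x^{p-1}$ at 1 gives
$$x(x-1)-G(x)=(2-p)\,x(x-1)^2\int_0^1(1-\tau)(1-\tau+\tau x)^{p-3}d\tau .$$
The integral is largest at $x=0$, so
$$0\le x(x-1)-G(x)\le\frac{\kappa\varepsilon}{p-1}\,x(x-1)^2. \tag{4.4}$$

Call $f$ *tame* if $f^{(i)}=O(\varepsilon^i)$ on $[0,1/\varepsilon]$ for $i=0,1,2$. Products and exponentials of tame functions are tame. For tame $f$, Taylor's formula and (4.4) give, on $[0,1/\varepsilon]$,
$$xf=f(1)x+f'(1)G+O(\varepsilon g),\qquad x(x-1)f=f(1)G+O(g). \tag{4.5}$$
We have $\psi_0(x)/x=(u/s_a)\int_0^1(1+u\tau x)^{-1}d\tau$. It follows that $\psi/x$, $s_j\psi_0$ and $s_j\psi$ are tame, and that $\psi\ge x/2$ on $[0,1/\varepsilon]$. The functions $\pi$ and $\psi'$ are tame too, and hence so is $(\psi-1)/(x-1)=\int_0^1\psi'(1+\tau(x-1))\,d\tau$.

For $x>1/\varepsilon$, since $\varepsilon^{2-p}\to1$,
$$\frac{y^p}2\le\varepsilon^2g\le y^p,\qquad \frac g2\le G\le2g,\qquad x\le2\varepsilon g,\qquad\frac12\le\varepsilon\psi\le K\log(1+y),\qquad e^{s_j\psi}\le3y. \tag{4.6}$$
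Consequently, for all $x>0$,
$$e^{s_j\psi}=e^{s_j\psi_0}+\frac{\eta^2\varepsilon s_j}j\,G+O(\eta^2\varepsilon^2g),\qquad \pi\,|e^{s_j\psi}-1|\le K\eta\varepsilon^2g. \tag{4.7}$$
For $x\le1/\varepsilon$, the first formula follows from (4.5) on expanding $\exp\{s_j\eta^2\varepsilon x(x-1)\}$, whose quadratic remainder is $O(\eta^4\varepsilon^2g)$. The second follows from $|e^{s_j\psi}-1|\le K\varepsilon x$. For $x>1/\varepsilon$, both follow from (4.6).

*Step 2: the use of $\kappa<1$.* Put $m=-s_b/s_a=1+O(\varepsilon)$ and
$$\omega(x)=\frac{1-e^{s_b\psi_0(x)}}x=mu\int_0^1(1+u\tau x)^{-m-1}d\tau .$$
Then $\omega(1)=v$ and $\theta:=-\omega'(1)\sim\varepsilon^2$. We claim that for some $c_0=c_0(\kappa)>0$ and all $x>0$,
$$B(x):=1-vx+\theta G(x)-e^{s_b\psi_0(x)}\ge c_0\varepsilon^2g(x). \tag{4.8}$$
Indeed,
$$B(x)=x\big[\omega(x)-\omega(1)-\omega'(1)(x-1)\big]-\theta\big[x(x-1)-G(x)\big].$$
Fix $\delta\in(0,1)$ with $(1+\delta)^{-4}>\kappa$. For $y\le\delta$ we have $\omega''\ge(2-o(1))(1+\delta)^{-4}\varepsilon^3$. By (4.4), in this range
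$$B\ge\big[(1+\delta)^{-4}-\kappa-o(1)\big]\varepsilon^2g .$$
For $\delta\le y\le64$, the function $\varepsilon^2g$ is bounded, and $B$ converges uniformly as $\varepsilon\to0$ to
$$1-y+y^2-\frac1{1+y}=\frac{y^3}{1+y}>0 .$$
For $y\ge64$ we have $B\ge y^p/2-2y\ge y^p/4$. This proves (4.8).

*Step 3: proof of (4.1).* It suffices to choose $\eta$ so that, with constants $\theta_j\ge c\varepsilon^2$,
$$(1-\pi)(e^{s_j\psi}-1)\le(1/j-1)x+\theta_jG-c\varepsilon^2g\qquad\text{for all }x>0 .$$
For $j=b$ this follows from (4.7) and (4.8), with $\theta_b=\theta+\eta^2\varepsilon s_b/b$, if $\eta$ is small compared with $c_0$.

For $j=a$, take $\theta_a=\eta^2\varepsilon s_a/a$ and note that $e^{s_a\psi_0}-1=ux$. On $[0,1/\varepsilon]$ we have $\pi(e^{s_a\psi}-1)\ge\eta\varepsilon^2g/3$, which dominates the remainder $O(\eta^2\varepsilon^2g)$ in (4.7) if $\eta$ is small. For $x>1/\varepsilon$, the left side is at most $ux\le ux+\theta_a(G-g/2)$. We now fix $\eta$.

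*Step 4: proof of (4.2).* By (4.5), on $[0,1/\varepsilon]$ we have $\psi=x-\beta G+O(\varepsilon g)$, where $\beta=(1/2-\eta^2+o(1))\varepsilon\ge\varepsilon/5$. On this interval $\pi\psi\ge\eta\varepsilon g/2$. For $x>1/\varepsilon$,
$$\varepsilon(x-\beta G)\le y-y^{3/2}/20\le K,\qquad \varepsilon\pi\psi\ge\eta/2 .$$
So for large $M$ we have $\psi+(M-1)\pi\psi\ge x-\beta G$ everywhere. Also $\psi^2\le Kx^p$ everywhere. Integrate these two inequalities.

*Step 5: proof of (4.3).* The function $f=(1-\pi)e^{s_j(\psi-1)}\psi/x$ is tame and $f(1)=1$. By (4.5), on $[0,1/\varepsilon]$,
$$xf=x+f'(1)G+O(\varepsilon g),\qquad (\psi-1)xf=\psi'(1)G+O(g),\qquad(\psi-1)^2xf=O(g/\varepsilon).$$
For $x>1/\varepsilon$, every term in each formula is of the order of its remainder, by (4.6) and $y\log^3(1+y)\le Ky^p$. So the formulae hold for all $x$. Integrate them, using $f'(1)=O(\varepsilon)$ and $\psi'(1)=O(1)$. ∎

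Inequality (4.1) gives a gain in the exponent of the error probability, proportional to $D$. We must show that the factor in front of the exponential cannot cancel it. This requires a Poisson approximation whose error vanishes with $D$.

Let $V$ be the sum of four independent variables uniform on $(-\frac12,\frac12)$, independent of everything else. Put
$$F_j(z)=e^{-s_jz}\,\mathbb P\big(s_j(z+V)\ge0\big),\qquad E_j(r)=\mathbb EF_j(N(r)-r).$$

**Lemma 4.2.** *Let $r\ge\varepsilon^{-2}$. Then*
$$E_j(r)\ge\frac c{\varepsilon\sqrt r},\qquad|E_j'(r)|\le K\varepsilon^2E_j(r). \tag{4.9}$$
*If a measure $q$ on $(0,\infty)$ satisfies (4.3) for some $\Delta\ge0$, and $Z$ is the pure jump process with Lévy measure $q(dz)/z$, then*
$$|\mathbb EF_j(Z(r)-r)-E_j(r)|\le K\Delta(1+\varepsilon^2\sqrt r). \tag{4.10}$$

**Proof.** Drop the index $j$. We have $F=f_0*f^{*4}$, where $f_0(z)=e^{-sz}\mathbb I(sz\ge0)$ and $f(z)=e^{-sz}\mathbb I(|z|<\frac12)$. Thus $F$ has three bounded continuous derivatives, and
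$$\|F\|_\infty+\|F'\|_1\le K,\qquad\|F\|_1\le K/\varepsilon .$$

We use the Berry–Esseen theorem in the following form. Let $Y\ge0$ be infinitely divisible, with variance $c_2>0$ and finite third cumulant $c_3$. Let $Y^*$ be normal with the same mean and variance. Then, for absolutely continuous $h$,
$$|\mathbb Eh(Y)-\mathbb Eh(Y^*)|\le\|h'\|_1\,c_3\,c_2^{-3/2}. \tag{4.11}$$
To obtain this, split $Y$ into $n$ i.i.d. summands and let $n\to\infty$.

*Case $\Delta>1/4$.* Here (4.10) holds because $F$ is bounded.

*Case $\varepsilon<\Delta\le1/4$.* By (4.3), $Z(r)$ has mean $r+O(r\varepsilon\Delta)$, variance $r(1+O(\Delta))\ge r/2$, and third cumulant $O(r\Delta/\varepsilon)$. By (4.11), replacing $Z(r)$ and $N(r)$ by normal variables changes the expectations by $O(\Delta/(\varepsilon\sqrt r))=O(\Delta)$. The two normal densities differ uniformly by $O(\varepsilon\Delta+\Delta/\sqrt r)=O(\varepsilon\Delta)$. Since $\|F\|_1\le K/\varepsilon$, (4.10) follows.

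*Case $\Delta\le\varepsilon$.* We use Lindeberg's interpolation, smoothed in the manner of Bolthausen (1982). With $N$ and $Z$ independent, let
$$U_t(z)=\mathbb EF\big(z+N(t)+Z(r-t)-r\big),\qquad\sigma_t=(1+t)^{-1/2}+\varepsilon,\qquad0\le t\le r .$$
The distributional derivative of $f$ is $\delta_{-1/2}-\delta_{1/2}$ plus a measure of total variation $O(\varepsilon)$. Poisson probabilities are unimodal, so $k_t(z)=\mathbb Ef(z+N(t/8))$ has total variation at most
$$2\max_i\mathbb P(N(t/8)=i)+K\varepsilon\le K\sigma_t .$$
The function $f_0$ has total variation 2. Hence $h_t(z)=\mathbb EF(z+N(t/2))=(f_0*k_t^{*4})(z)$ satisfies
$$\|h_t\|_1\le K/\varepsilon,\qquad\|h_t^{(i+1)}\|_1\le K\sigma_t^i,\quad i=0,1,2,3 .$$

Now $U_t(z)=\mathbb Eh_t(z+Y-r)$, where $Y=N(t/2)+Z(r-t)$ has variance at least $r/2$ and third cumulant at most $3r$. Apply (4.11) to $h_t^{(i)}$. In the normal expectation, move derivatives onto the normal density, whose $i$th derivative is $O(r^{-(i+1)/2})$. This gives
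$$\|U_t'\|_\infty\le K\Big(\frac1{\varepsilon r}+\frac{\sigma_t}{\sqrt r}\Big),\qquad\|U_t^{(i)}\|_\infty\le K\Big(r^{-i/2}+\frac{\sigma_t^i}{\sqrt r}\Big),\quad i=2,3. \tag{4.12}$$

Put $\Phi(z)=(U_t(z)-U_t(0))/z=\int_0^1U_t'(\tau z)\,d\tau$. The generators of $N$ and $Z$ give $\frac d{dt}U_t(0)=\Phi(1)-\int\Phi\,dq$. Expanding $\Phi$ at 1 and using (4.3), we get
$$\Big|\frac d{dt}U_t(0)\Big|\le\Delta\big(\varepsilon\|U_t'\|_\infty+\|U_t''\|_\infty+\varepsilon^{-1}\|U_t'''\|_\infty\big).$$
The integrals of $\sigma_t$, $\sigma_t^2$ and $\sigma_t^3$ over $[0,r]$ are $O(\sqrt r+\varepsilon r)$, $O(\log r+\varepsilon^2r)$ and $O(1+\varepsilon^3r)$. By (4.12), each of the three terms in the bracket integrates to $O(1+\varepsilon^2\sqrt r)$. This proves (4.10).

It remains to prove (4.9). We have $F(z)\ge c$ when $sz>0$ and $2\le|z|\le1/\varepsilon$. Also $\mathbb P(N(r)=i)\ge c/\sqrt r$ when $|i-r|\le\sqrt r$. This gives the first inequality. For the second, note that $E'(r)=U_r(1)-U_r(0)-U_r'(0)$. By (4.12) with $q=\delta_1$, we have $|E'(r)|\le\|U_r''\|_\infty\le K\varepsilon/\sqrt r$. ∎

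### 4.2. The sequential estimator

Mark each jump $x$ of $X$ independently with probability $\pi(x)$. Let $S(t)$ be the sum of $\psi(x)$ over the unmarked jumps up to time $t$. Let $H(t)$ be the sum of $M\psi(x)$ over the marked ones. Then $S$ and $H$ are independent increasing Lévy processes. For an integer $n>2$, put
$$T=\inf\{t:V+S(t)+H(t)\ge n\},\qquad Y=\min\{V+S(T),\,n-H(T-)\},\qquad\hat\mu=(1+\varepsilon)\frac{aY}T. \tag{4.13}$$
Damping and removing jumps can slow the growth of $S$. The marked jumps make up for this by lowering the level which $S$ has to reach.

**Theorem 4.1.** *For every $\kappa\in[0,1)$ there are $\varepsilon_0,\alpha_0,K>0$ with the following property. If $\varepsilon\le\varepsilon_0$, $\alpha\le\alpha_0$ and $p=2-\kappa\varepsilon$, then (4.13) with a suitable $n$ is an $\varepsilon$-$\alpha$-approximation on $\mathcal C_p$, and $\mu\mathbb ET\le r^*+K$. Consequently,*
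$$0\le W(\mathcal C_p)-W(\mathcal P)\le K .$$

**Proof.** *Step 1: tails at fixed times.* Define
$$P_j(r)=\mathbb P\big(s_j(V+S(jr)-r)\ge0\big),$$
and let $\bar P_j(r)$ be the same probability with $N$ in place of $S$. Under exponential tilting by $e^{s_jS(jr)}$, the variable $S(jr)$ has the law of $Z(r)$ in Lemma 4.2 with $q=q_j$. Since $jr(1/j-1)-s_jr=-rI$, inequality (4.1) gives
$$P_j(r)\le e^{-rI-c\varepsilon^2rD}\,\mathbb EF_j(Z(r)-r),\qquad\text{while}\qquad\bar P_j(r)=e^{-rI}E_j(r).$$
By Lemma 4.2, for $r\ge\varepsilon^{-2}$,
$$P_j(r)\le\bar P_j(r)\exp\big\{D(-c\varepsilon^2r+K\varepsilon\sqrt r+K\varepsilon^3r)\big\}.$$
Take a constant $\ell\ge4$ large enough, and $\varepsilon$ small enough. Then, with a smaller $c$, we have $P_j(r)\le\bar P_j(r)e^{-c\varepsilon^2rD}$ for all $r\ge\ell\varepsilon^{-2}$.

Suppose that $n\ge2\ell\varepsilon^{-2}$. We claim that
$$P_j(r)\le\bar P_j(n)\exp\{-c\varepsilon^2nD+K_1\varepsilon^2(n-r)\},\qquad0\le r\le n, \tag{4.14}$$
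for a constant $K_1$. For $r\ge\ell\varepsilon^{-2}$, use $D\le K$ and the bound $|(\log\bar P_j)'|\le K\varepsilon^2$ from (4.9). For smaller $r$ we have $n-r\ge n/2$, while $\bar P_j(n)\ge e^{-K\varepsilon^2n}$ by (4.9). So the right side of (4.14) exceeds 1 if $K_1$ is large.

*Step 2: the probability of error.* Since $\mu=1$, an error means $Y\ge T/a$ or $Y\le T/b$. Let
$$r_j=\inf\{r:r+H(jr)\ge n\},\qquad\tau_j=jr_j .$$
These variables depend only on $H$, and $0\le n-r_j\le H(bn)$. The definitions give $V+S(T-)\le Y\le V+S(T)$ and
$$n-H(T)\le Y\le n-H(T-),\qquad n-H(\tau_j)\le r_j\le n-H(\tau_j-).$$
Hence $T<\tau_j$ implies $Y\ge r_j>T/j$, and $T>\tau_j$ implies $Y\le r_j<T/j$.

If $Y\ge T/a$, it follows that $T\le\tau_a$ and $Y\ge r_a$. Therefore $V+S(\tau_a)\ge r_a$. If $Y\le T/b$, it follows that $T\ge\tau_b$ and $Y\le r_b$. Therefore $V+S(\tau_b-)\le r_b$, and $S(\tau_b-)=S(\tau_b)$ almost surely by independence. Conditioning on $H$ and using (4.14), we obtain
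$$\mathbb P(\text{error})\le\big(\bar P_a(n)+\bar P_b(n)\big)\,e^{-c\varepsilon^2nD}\,\mathbb Ee^{K_1\varepsilon^2H(bn)} .$$
For small $\varepsilon$ we have $K_1M\varepsilon^2\le s_a$. By convexity of the exponential and (4.7),
$$\log\mathbb Ee^{K_1\varepsilon^2H(bn)}\le bn\,\frac{K_1M\varepsilon^2}{s_a}\int\pi\,(e^{s_a\psi}-1)\,d\nu\le K\varepsilon^3nD .$$
Thus, for small $\varepsilon$,
$$\mathbb P(\text{error})\le\bar P_a(n)+\bar P_b(n). \tag{4.15}$$

*Step 3: the choice of $n$.* We have $R(n)=\mathbb P(N(an)\ge n)+\mathbb P(N(bn)<n)$ and
$$\mathbb P(N(jn)=n+i)=e^{-nI}j^i\,\mathbb P(N(n)=n+i).$$
Put $d_i=\mathbb P(V\ge-i)-\mathbb I(i\ge0)$, which vanishes for $|i|\ge2$. The effects of $V$ on the two tails nearly cancel:
$$\bar P_a(n)+\bar P_b(n)-R(n)=e^{-nI}\sum_{|i|\le1}d_i(a^i-b^i)\,\mathbb P(N(n)=n+i)\le\frac{K\varepsilon e^{-nI}}{\sqrt n}\le K\varepsilon^2\bar P_a(n).$$
The last step uses (4.9). So the probability of error is at most $e^{K_2\varepsilon^2}R(n)$ for a constant $K_2$.

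By the central limit theorem, $R(2\ell\varepsilon^{-2})$ has a positive limit as $\varepsilon\to0$. Let $\alpha_0$ be half of this limit. For small $\varepsilon$ and $\alpha\le\alpha_0$ we then have $r^*\ge2\ell\varepsilon^{-2}$. By Proposition 2.1, $(\log R)'\le-\varepsilon^2/4$ on $[r^*,\infty)$. Hence $n=\lceil r^*+4K_2\rceil$ makes the probability of error at most $\alpha$.

Finally, by (4.2), $S(1)+H(1)$ has mean at least 1 and variance at most $K$. Since $|V|\le2$, Lemma 3.1 gives $\mathbb ET\le n+K$. The assertion about $W$ follows from Proposition 2.1. ∎

Since $\psi(1)=1$ and $\pi(1)=0$, (4.15) is an equality for the Poisson process. So, under the assumptions of Theorem 4.1, the Poisson process exactly maximizes the error probability of this estimator over $\mathcal C_p$.

## 5. Worst case lower bound for $\mathbb ET$ below the critical exponent

We now show that the moment condition cannot be weakened much further. The hard processes have two jump sizes. Tiny jumps, whose rate is the same under all alternatives, supply part of the growth and no information. They use almost none of the $p$th moment, which leaves room for the informative jumps to exceed 1.

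**Lemma 5.1.** *Fix $\varepsilon$ and $p>1$. Let $0<d<m_a<1<m_b=\rho m_a$, and let $h>1$ satisfy $(m_b-d)h^{p-1}<m_b$. Put*
$$J_j=\frac{1-d}h\,\phi\Big(\frac{m_j-d}{1-d}\Big).$$
*Then*
$$\liminf_{\alpha\to0}\frac{W(\mathcal C_p)}{W(\mathcal P)}\ge\frac I{\max(J_a,J_b)} .$$

**Proof.** For $m\in\{m_a,1,m_b\}$, let $\mathbb P_m$ correspond to the Lévy measure
$$\nu_m=\frac d\xi\,\delta_\xi+\frac{m-d}h\,\delta_h .$$
The growth rate is $m$, and $\int x^pd\nu_m=d\xi^{p-1}+(m-d)h^{p-1}$. Since $(m-d)h^{p-1}-m$ increases with $m$, all three processes belong to $\mathcal C_p$ if $\xi$ is small.

Let $\Lambda_j(t)$ be the log-likelihood ratio of $\mathbb P_1$ to $\mathbb P_{m_j}$ at time $t$. It depends only on the number of jumps of size $h$, and $\Lambda_j(t)/t\to J_j$ under $\mathbb P_1$. Take $\max(J_a,J_b)<J<J'$ and $t=(\log\alpha^{-1})/J'$.

Consider any $\varepsilon$-$\alpha$-approximation on $\mathcal C_p$. Split the event $\{T\le t\}$ according to whether $\hat\mu\ge(1+\varepsilon)m_a=(1-\varepsilon)m_b$. One part has probability at most $\alpha$ under $\mathbb P_{m_a}$, and the other under $\mathbb P_{m_b}$. Changing the measure at time $t$ gives
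$$\mathbb P_1(T\le t)\le2\alpha e^{Jt}+\sum_j\mathbb P_1(\Lambda_j(t)>Jt).$$
The right side does not depend on the procedure and tends to zero with $\alpha$. Hence $W(\mathcal C_p)\ge(1-o(1))\,t$. Use Proposition 2.1 and let $J'$ decrease to $\max(J_a,J_b)$. ∎

Define
$$p_-(\varepsilon)=1+\frac I{b\,(uv-I)} .$$
By (2.1) and (2.2), $p_-(\varepsilon)>1$ and $p_-(\varepsilon)=2-\varepsilon+O(\varepsilon^2)$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ and $1<p<p_-(\varepsilon)$,*
$$\liminf_{\alpha\to0}W(\mathcal C_p)/W(\mathcal P)>1 .$$
*Consequently $1<p_-(\varepsilon)\le p_c(\varepsilon)\le p_+(\varepsilon)<2$, and*
$$p_c(\varepsilon)=2-\varepsilon+O(\varepsilon^2)\qquad\text{as }\varepsilon\to0 .$$

**Proof.** Since $p<p_-(\varepsilon)$, we can choose $\zeta$ with
$$\frac{uv-I}I<\zeta<\frac1{b(p-1)} .$$
For small $d>0$, put $h=1+\zeta d$ and $m_j=j\,(1-d+d/(ab))$. Then
$$(m_b-d)(h^{p-1}-1)=b(p-1)\zeta d+O(d^2)<d,$$
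so Lemma 5.1 applies. Moreover,
$$\frac{m_j-d}{1-d}=j+d\Big(\frac j{ab}-1\Big)+O(d^2),\qquad\phi'(j)\Big(\frac j{ab}-1\Big)=uv$$
for both values of $j$. Therefore
$$J_j=I+d\,\big(uv-(1+\zeta)I\big)+O(d^2)<I$$
for small $d$. This proves the first assertion. The others follow from Theorem 3.1, Lemma 3.3 and Proposition 2.1. ∎

The same two-size processes give the sharp price of crossing the threshold, to first order in $\varepsilon$.

**Theorem 5.2.** *Fix $\kappa>1$ and let $p=2-\kappa\varepsilon$. The lower and upper limits of $W(\mathcal C_p)/W(\mathcal P)$ as $\alpha\to0$ are both of the form*
$$1+(\kappa\log\kappa-\kappa+1)\,\varepsilon+O(\varepsilon^2)\qquad\text{as }\varepsilon\to0 .$$

**Proof.** Write $c_\kappa=\kappa\log\kappa-\kappa+1$.

For the lower bound take $d=1-1/\kappa$. Let $a',b',I'$ be the constants of Section 2 for another precision $\varepsilon'$, and put $m_a=d+a'/\kappa$ and $m_b=d+b'/\kappa$. By (2.2),
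$$\frac{m_b-m_a}{m_b+m_a}=\frac{\varepsilon'}\kappa\big(1+O(\varepsilon'^2)\big).$$
By continuity we can choose $\varepsilon'=\kappa\varepsilon(1+O(\varepsilon^2))$ so that $m_b=\rho m_a$. Then
$$J_a=J_b=\frac{I'}{\kappa h}=\frac{\kappa I}h\big(1+O(\varepsilon^2)\big).$$
In Lemma 5.1 we may let $h$ increase to
$$\Big(1+\frac{\kappa-1}{b'}\Big)^{1/(1-\kappa\varepsilon)}=\kappa\big(1+c_\kappa\varepsilon+O(\varepsilon^2)\big).$$
This gives the lower bound.

For the upper bound, (3.3) shows that on $[1,2\kappa]$
$$\log\frac{f_i(x)}{f_i(1)x^p}=\varepsilon(\kappa\log x-x+1)+O(\varepsilon^2).$$
The left side is concave in $\log x$ on $(0,\infty)$. For small $\varepsilon$ it is larger at $\kappa$ than at 1 and at $2\kappa$. So its global maximum lies in $[1,2\kappa]$ and equals $c_\kappa\varepsilon+O(\varepsilon^2)$. Hence there is $h=1+c_\kappa\varepsilon+O(\varepsilon^2)$ such that $f_i(x)\le h^{p-1}f_i(1)x^p$ for all $x>0$ and $i=1,2$.

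For $X\in\mathcal C_p$ it follows that $\int f_i(x/h)\,\nu(dx)\le f_i(1)\mu/h$. This is (3.5) for the process $X/h$. Apply the procedure (3.4) to $X/h$ and multiply the estimate by $h$. The function $\chi$ is bounded, so Lemmas 3.1 and 3.2 give
$$W(\mathcal C_p)\le h\Big(\frac{\log(2/\alpha)}I+\sup\chi\Big).$$
Divide by $W(\mathcal P)$ and let $\alpha\to0$. ∎

**Remark 5.1.** For $p=2-\kappa\varepsilon$ and small $\varepsilon$, the excess $W(\mathcal C_p)-W(\mathcal P)$ changes abruptly at $\kappa=1$. For $0\le\kappa<1$ and $\alpha\le\alpha_0$, it is bounded independently of $\varepsilon$ and $\alpha$. For $\kappa>1$ and $\alpha\to0$, it is $(2c_\kappa+O(\varepsilon))\,\varepsilon^{-1}\log\alpha^{-1}$.

**Remark 5.2.** For a given $\varepsilon$ we have located $p_c(\varepsilon)$ only within $[p_-(\varepsilon),p_+(\varepsilon)]$. We do not know whether the excess is bounded at $\kappa=1$. The constants in Theorem 4.1 have not been evaluated, whereas the estimators of Section 3 are fully explicit.
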